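# On the limits of trainability guarantees for the shallow Hardware Efficient Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional Hardware Efficient Ansatz (HEA) of logarithmic depth, with a local measurement, has no barren plateau on area-law data. Leone, Oliviero, Cincio and Cerezo therefore proposed this regime as the one in which to use it. Their guarantee is a signal of size $1/\mathrm{poly}(n)$ on $n$ qubits. We prove that, in the worst case and under the Exponential Time Hypothesis, efficient training can improve at most the degree of this polynomial. We construct datasets of at most $n$ product states, free of barren plateaus, that a HEA of depth $\log n$ with general two-qubit gates and one measured qubit classifies with bias $1-o(1)$. Finding parameters with bias $n^{-c}$ nevertheless takes time $n^{\log n/(\log\log n)^{O(1)}}$, for a constant $c>0$. Both quantities are nearly optimal: random guessing reaches bias $n^{-2.33}$ in polynomial time, and grid search nearly reaches the optimum in time $n^{O(\log n\log\log n)}$. Under the same hypothesis, the entanglement criterion of Leone et al., which determines the amplitude of the landscape within a polynomial factor, cannot be sharpened to a subpolynomial factor by any polynomial-time computable quantity. The bounds extend to quantum algorithms under the quantum version of the hypothesis.

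## 1 Introduction

A variational quantum model is useful only if good parameters exist and can be found. For the Hardware Efficient Ansatz (HEA) [2], the second requirement has mostly been studied through the flatness of the loss. Deep circuits have barren plateaus [3], whereas shallow circuits with local measurements can avoid them [4].

Leone et al. [1] showed that the input data decides between these outcomes for a shallow HEA. Their criterion is the trace distance $\mathcal I_\Lambda$ between the maximally mixed state and the marginal of the input on the light cone $\Lambda$ of the measurement. If $\mathcal I_\Lambda$ is exponentially small, the whole landscape is flat. If it is at least $1/\mathrm{poly}(n)$, which they call an area law, the loss fluctuates by $1/\mathrm{poly}(n)$ and the model is deemed trainable.

One would like to improve these results in two ways. An inverse-polynomial fluctuation gives a classifier that barely beats a coin toss, so one would like to train it into a good classifier whenever the ansatz contains one. Also, $\mathcal I_\Lambda$ predicts the amplitude of the landscape only within a polynomial factor, so one would like a sharper diagnostic.

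In this work we rule out both improvements in the worst case, assuming the Exponential Time Hypothesis (ETH). For depth $D$ and one measured qubit, the cost of reaching a given fraction of the optimal classification bias is as follows.

| Fraction of the optimum | Time | Reference |
|---|---|---|
| $5^{-D}$ | at most $2^{O(D)}$ | Proposition 1 |
| $2^{-cD}$, for a constant $c>0$ | at least $2^{D^2/\mathrm{polylog}\,D}$, under ETH | Theorem 1, Corollary 1 |
| $0.99$ | at most $2^{O(D^2\log D)}$ | Proposition 2 |

The middle row is our contribution. It holds for unentangled data that the ansatz can fit almost perfectly. It holds for every optimizer, even one that has a full classical description of the data and may enlarge the depth by a fixed constant factor, on which $c$ then depends. Thus a sufficiently large constant-factor improvement in the exponent of the known guarantee is nearly as costly as exhaustive search.

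## 2 Framework

### 2.1 Hardware Efficient Ansatz

The HEA $U(\boldsymbol\theta)$ consists of $D$ brickwork layers of nearest-neighbor gates on a chain of $n\ge 2D+2$ qubits. Each gate ranges independently over all two-qubit unitaries. We measure the Pauli operator $Z$ on the middle qubit. Its backward light cone $\Lambda$ has $2D$ input qubits and involves at most $D^2$ gates. Logarithms are in base 2.

### 2.2 The learning task

A dataset is a multiset $\mathcal S=\{(y_s,|\psi_s\rangle)\}$ with labels $y_s=\pm1$. Define

$$
L_s(\boldsymbol\theta)=\langle\psi_s|U^\dagger(\boldsymbol\theta) Z\,U(\boldsymbol\theta)|\psi_s\rangle,\qquad
F(\boldsymbol\theta)=\frac1{|\mathcal S|}\sum_s y_sL_s(\boldsymbol\theta).
$$

We call $F$ the *bias*, because one shot classifies a random sample correctly with probability $(1+F)/2$. The hinge loss of Ref. [1] is $-F$. We write $F^\star=\max F$. This equals $\max|F|$, since the last gate can flip the measured qubit. The bias of any other circuit with one measured qubit is defined by the same formula.

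The data enters only through

$$
A=\frac1{|\mathcal S|}\sum_s y_s\,\mathrm{Tr}_{\bar\Lambda}|\psi_s\rangle\langle\psi_s|,\qquad
A_0=A-\frac{\mathrm{Tr}A}{4^{D}}\mathbb 1 .
$$

Indeed, $F=\mathrm{Tr}[A_0U^\dagger ZU]$. We put $\mathcal I=\|A_0\|_1$. For a single state $\psi$ with label $+1$, $F$ is the cost function $f$ of Ref. [1], whose trivial value is zero, and $\mathcal I$ is their $\mathcal I_\Lambda(\psi)$.

### 2.3 Complexity assumption

By ETH we mean that no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$ [5]. Quantum ETH is the same statement for quantum algorithms. Our reduction is unconditional, and the hypotheses enter only in its corollaries.

## 3 Trainability of the HEA

### 3.1 Review of the literature

The loss of a shallow HEA can be evaluated classically after polynomially many measurements of the data [6, 7]. This does not bound the cost of optimizing it. Anschuetz and Kiani [8] showed that shallow models can have many poor local minima, and proved lower bounds for statistical-query learners. Those results concern restricted classes of optimizers.

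Bittel and Kliesch [9] proved that variational training is NP-hard, also within constant approximation factors. Koh et al. [10] proved NP-hardness of locating a local minimum. These reductions encode a graph in the observable or in specially designed generators. On the positive side, Sakos et al. [11] give an approximation scheme for a constant number of parameters.

None of these results covers our setting. Here the ansatz and the observable are fixed, and only the data can carry the instance. Moreover, only $O(\log^2n)$ parameters matter at logarithmic depth. The approximation problem is therefore solvable in quasi-polynomial time, and is not expected to be NP-hard.

The closest work in technique is Hirahara's proof that learning small programs is NP-hard [12]. We borrow its central idea, which is to hide each label in secret shares encrypted under keys that the hypothesis must store. Section 4.1 explains what more is needed inside a one-dimensional light cone.

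### 3.2 What can be guaranteed

The next statement puts the upper and lower bounds of Ref. [1] in a form with explicit constants. It uses a standard second-moment calculation [4, 13], and serves as our benchmark.

**Proposition 1 (Random guessing).** *For every dataset,*

$$
5^{-D}\,\mathcal I\le F^\star\le\mathcal I .
$$

*For independent Haar-random gates, $\mathrm{Var}\,F\ge25^{-D}\mathcal I^2$, and $F\ge5^{-D}\mathcal I$ with probability at least $25^{-D}/3$.*

**Proposition 2 (Grid search).** *Given $A$ and $0<\epsilon\le1/2$, parameters with $F\ge(1-\epsilon)F^\star$ can be found in $(D/\epsilon)^{O(D^2)}$ arithmetic operations.*

Both are proved in App. A.

## 4 HEA and the cost of training

### 4.1 A toy model

We first describe the idea informally. In a Label Cover instance, each vertex takes a value in $[q]$. A *test* between vertices $u$ and $v$ requires that if $u$ has value $\sigma$, then $v$ has value $\varphi(\sigma)$.

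Give every vertex one random key for each possible value. To hide a bit $b$ behind a test, publish for every $\sigma$ two random masks $a_\sigma,a'_\sigma$ and the bit

$$
z_\sigma=b\oplus\langle a_\sigma,K_{u,\sigma}\rangle\oplus\langle a'_\sigma,K_{v,\varphi(\sigma)}\rangle .\tag{1}
$$

Inner products are taken modulo 2. Any consistent pair of keys reveals $b$. If the instance is satisfiable, a circuit that stores one key per vertex can open every test. If it is far from satisfiable, a few keys per vertex leave most tests closed. The label of a sample will be the parity of $k$ hidden bits, so that in the second case the bias is $2^{-\Omega(k)}$.

To obtain bias $2^{-\Omega(D)}$ from instances of size nearly $D^2$, we must overcome three obstacles.

1. A sample must describe $\Omega(D)$ tests on $2D$ qubits, which is too few to name them. We use expander walks, as in derandomized XOR lemmas [16].
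2. The keys fill the whole $D\times D$ space-time area of the circuit, and each test must reach its keys. We cut the chain into strips and use a separate short walk for each pair of strips.
3. Since the angles are continuous, the counting argument must grant a competing circuit order $D^2\log D$ bits of memory. The intended circuit must store as much, so we write the keys into the digits of rotation angles.

### 4.2 Formal statement

**Theorem 1 (Hard product-state datasets).** *For every constant $\kappa\ge1$ there are constants $c,C>0$ and a randomized classical algorithm with the following behavior. Given a 3-CNF formula with $N$ clauses, $N$ sufficiently large, it chooses a depth*

$$
\sqrt N\le D\le\sqrt N\log^CN
$$

*and outputs, in time $2^{O(D)}$, a dataset of at most $2^D$ computational basis states that equal $|0\rangle$ outside $\Lambda$. With probability $1-o(1)$, the dataset has $\mathcal I=1$ and the following hold.*

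*(a) If the formula is satisfiable, some depth-$D$ HEA has $y_sL_s\ge1-1/D$ for every sample.*

*(b) If it is unsatisfiable, every circuit with at most $\kappa D^2$ two-qubit gates has $|F|\le2^{-cD}$. This circuit may have any connectivity and any number of ancillas in $|0\rangle$.*

The proof is in App. B.

By Proposition 1, these datasets have $\mathrm{Var}\,F\ge25^{-D}$, which is inverse polynomial when $D=\log n$. So each input satisfies an area law, and the full empirical loss has no barren plateau.

## 5 Implications of our results

### 5.1 Implications for training

**Corollary 1.** *Assume ETH. For every constant $\kappa\ge1$ there are $c,C>0$ such that no randomized algorithm running in time*

$$
n^{\log n/(\log\log n)^C}\tag{2}
$$

*solves the following task with probability $2/3$. The input is a list of at most $n$ labelled computational basis states with $\mathcal I=1$. It is promised that a HEA of depth $D=\log n$ has $y_sL_s\ge1-1/D$ on all of them. The output must be a HEA of depth at most $\kappa D$ with bias at least $n^{-c}$.*

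*Under quantum ETH the same holds for quantum algorithms.*

The mean-squared error $|\mathcal S|^{-1}\sum_s(y_s-L_s)^2$ is at least $1-2F$. Hence it is equally hard to bring it below $1-2n^{-c}$, although its minimum is at most $1/\log^2n$. The constant prediction zero already has error $1$.

### 5.2 Implications for the entanglement criterion

For a single input state and $D=\log n$, Proposition 1 gives

$$
n^{-2.33}\,\mathcal I_\Lambda(\psi)\le\max_{\boldsymbol\theta}|f(\boldsymbol\theta)|\le\mathcal I_\Lambda(\psi).
$$

One might hope to close this gap by combining the entropies, purities or entanglement spectra of many subsystems. The next result excludes all such attempts at once, as long as they are efficiently computable.

**Corollary 2.** *Assume ETH and let $D=\log n$. There are $c,C>0$ such that no bounded-error randomized algorithm running in time (2) distinguishes*

$$
\max_{\boldsymbol\theta}|f|\ge(1-1/D)\,\mathcal I_\Lambda(\psi)
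\qquad\text{from}\qquad
\max_{\boldsymbol\theta}|f|\le n^{-c}\,\mathcal I_\Lambda(\psi).
$$

*This holds when $\psi$ is given by a list of at most $n^2$ nonzero amplitudes and has $\mathcal I_\Lambda(\psi)=n^{-2}$. Under quantum ETH the same holds for quantum algorithms.*

These are matrix product states of bond dimension at most $n^2$, and they satisfy the area law in the trace-distance sense of Ref. [1]. Thus, under ETH, $\mathcal I_\Lambda$ is an optimal polynomial-time predictor of the landscape amplitude, up to the degree of the polynomial.

Both corollaries are proved in App. C.

## 6 Discussion and conclusions

Ref. [1] defines trainability as the absence of concentration, and our results are consistent with it. They show that, under ETH, its inverse-polynomial signal is all that a bound on input entanglement can promise to an efficient optimizer. Tightening the area law does not help, since the inputs of Theorem 1 are unentangled. Assuming that the ansatz fits the data does not help either.

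The result has three limitations. It is a worst-case statement, so it leaves room for guarantees on structured physical data. It concerns circuits with $O(D^2)$ gates, and a polynomial-size lookup table fits our datasets trivially. Finally, our exponent $c$ is small, far below the exponent $\log5$ of random guessing.

It would be interesting to find the exponent at which the cost of training becomes superpolynomial. We also do not know whether the gap of Corollary 2 remains hard for single states with constant $\mathcal I_\Lambda$.

## A Proof of Propositions 1 and 2

### A.1 Proof of Proposition 1

Hölder's inequality gives $|F|\le\mathcal I$.

Let $\mathbb S_I$ swap two copies of the qubits in a set $I$. Averaging over a Haar-random gate on qubits $1,2$ fixes $\mathbb 1$ and $\mathbb S_{\{1,2\}}$, and maps

$$
Z_1\otimes Z_1\mapsto\frac{4\,\mathbb S_{\{1,2\}}-\mathbb 1}{15},\qquad
\mathbb S_{\{1\}},\ \mathbb S_{\{2\}}\mapsto\frac25\left(\mathbb 1+\mathbb S_{\{1,2\}}\right).
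$$

Hence $\mathbb E(U^\dagger ZU)^{\otimes2}=-\mathbb 1/15+\sum_{I\subseteq\Lambda}w_I\mathbb S_I$ with all $w_I\ge0$. Extending both ends of the interval in each layer shows that

$$
w_\Lambda\ge\tfrac4{15}(2/5)^{2D-2}=\tfrac53(2/5)^{2D}.
$$

We have $\mathrm{Tr}A_0=0$, and $\mathrm{Tr}[A_0^{\otimes2}\mathbb S_I]=\mathrm{Tr}[(\mathrm{Tr}_{\Lambda\setminus I}A_0)^2]\ge0$. Therefore

$$
\mathbb EF^2\ge w_\Lambda\mathrm{Tr}A_0^2\ge w_\Lambda4^{-D}\mathcal I^2\ge\tfrac53\,25^{-D}\mathcal I^2 .
$$

Since $F^2\le\mathcal I^2$, the event $F^2\ge25^{-D}\mathcal I^2$ has probability at least $\frac23\,25^{-D}$. The distribution of $F$ is symmetric about zero, and all the claims follow. ∎

### A.2 Proof of Proposition 2

We use the following lemma. It and the later lemmas are proved in App. D.

**Lemma 1 (Grid).** *Fix the positions of $G$ two-qubit gates and of the measured qubit, and let $0<\epsilon<1$. There is an explicit set of at most $\lceil15\pi G/\epsilon\rceil^{15G}$ gate settings, independent of the dataset, on which the maximum of $|F|$ is at least $(1-\epsilon)\sup|F|$.*

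Apply the lemma to the at most $D^2$ gates in the light cone. Each evaluation of $F$ costs $2^{O(D)}$ operations. Take the setting with the largest $|F|$, and flip the output if $F<0$. ∎

## B Proof of Theorem 1

### B.1 Label Cover and parameters

A Label Cover instance is a bipartite multigraph with a map $\varphi_e:[q]\to[q]$ on every edge $e=(u,v)$. We call the edges *tests*. An assignment $\sigma$ satisfies $e$ if $\sigma(v)=\varphi_e(\sigma(u))$. The *value* of the instance is the largest fraction of tests that an assignment satisfies.

We use Theorem 1.2 of Ref. [14]: *for every $\delta>0$, a polynomial-time reduction maps 3-SAT instances of size $N$ to Label Cover instances of size $N(\log N)^{O_\delta(1)}$ and alphabet size $q=O_\delta(1)$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.*

Section B.4 supplies two absolute integer constants $C_0,C_2\ge2$. Set

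$$
g=\lceil1000\kappa C_0^2\rceil,\qquad\delta=\frac1{40(40g)^2},\qquad t=16(q+1),
$$

where $q$ is the alphabet size for this $\delta$. Section B.2 supplies an integer $C_1\ge t$ that depends only on $q$ and $t$. Throughout, $N$ is sufficiently large in terms of these constants.

**Bounding the degrees.** Let $P$ be the number of edges produced by the reduction. By taking disjoint copies we may assume $N\le P\le N\,\mathrm{polylog}\,N$. Replace each vertex by as many clones as its degree, so that each side has $P$ clones.

Put $\Delta=\lceil\log^2P\rceil$ and draw $E=\Delta P$ independent tests. Each test chooses a uniform original edge and a uniform clone of each endpoint, and inherits the map of that edge. Call the result $\Psi$.

Each endpoint of a test is uniform on its side. By the Chernoff bound, all degrees are at most $2\Delta$ with probability $1-o(1)$. Satisfiability is preserved.

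In the unsatisfiable case, a fixed assignment to the clones satisfies a random test with probability at most $\delta$. To see this, give each original vertex the value of a random clone. By Hoeffding's inequality, $\Psi$ then has value at most $2\delta$, except with probability $q^{2P}e^{-2\delta^2E}=o(1)$.

**Scales.** Define

$$
m=\left\lceil(E\log^{C_2}E)^{1/4}\right\rceil,\qquad\ell=\lceil\log m\rceil,\qquad H=\ell^2,\qquad k=m^2\ell,
$$

$$
W=C_1m\ell,\qquad R=mW=C_1k,\qquad D=C_0R .
$$

Then $\sqrt N\le D\le\sqrt N\,\mathrm{polylog}\,N$, and

$$
m^4/\mathrm{polylog}\,m\le P\le E\le m^4/\ell^{C_2}.\tag{3}
$$

Let $\lambda$ be the power of $4$ with

$$
R^2\ell/4<t\lambda P\le R^2\ell .\tag{4}
$$

By (3), $1\le\lambda\le\mathrm{polylog}\,m$.

**Placing the vertices.** A *bank* is specified by a strip in $[m]$, a stage in $[m]$, a slot in $[H]$, and a side, left or right. Assign each vertex of $\Psi$ independently to a uniform bank of its side. With probability $1-o(1)$, the following hold.

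- **(B1)** Each bank contains at most $2P/(m^2H)$ vertices.
- **(B2)** For each bank and each strip, at most $1.01E/(m^3H)$ tests have one end in that bank and the other end in that strip.

Property (B1) follows from the Chernoff bound. For (B2), put $\omega=E/(m^3H)\ge m/\mathrm{polylog}\,m$ and split the tests into $2\Delta$ matchings. Within a matching the count is binomial, and the means sum to $\omega$. Each count exceeds its mean by $\omega^{2/3}$ with probability at most $e^{-\omega^{1/3}/3}$. Since $2\Delta\omega^{2/3}\le0.01\omega$, a union bound gives (B2).

From now on we fix $\Psi$ and a placement with all these properties.

### B.2 The dataset

A test belongs to *class* $(i,j)$ if its left end lies in strip $i$ and its right end in strip $j$. By (B2), each class has at most $1.01E/m^2$ tests. Pad every class with dummies to size $M$, where $M$ is a perfect square between $1.01E/m^2$ and $1.02E/m^2$.

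Let $\tilde\Psi$ consist of $\lambda$ disjoint copies of $\Psi$, with each copy of a vertex placed in the bank of the original. Each class of $\tilde\Psi$ is indexed by $[M]\times[\lambda]$. The size of this set is a perfect square and is at most $m^3$.

For every vertex $v$ of $\tilde\Psi$ and every $\sigma\in[q]$, the reduction draws an independent uniform key $K_{v,\sigma}\in\{0,1\}^t$.

**Lemma 2 (Walks).** *Let $\mu=10^{-3}$. For every perfect square $Q$ there is a regular graph on $[Q]$, of absolute constant degree, whose neighbors are computable by circuits of size $\mathrm{polylog}\,Q$. For a walk with uniform start and any set $X$ of density $p$:*

*(i) two steps at distance $j\ge1$ both lie in $X$ with probability at most $p(p+\mu^j)$;*

*(ii) any $j$ given steps all lie in $X$ with probability at most $(p+\mu)^j$.*

Take an independent walk of $\ell$ steps in each class, giving $k$ steps in total. A step is *active* if it is not a dummy and neither of its endpoints shares a bank with an endpoint of another step. In particular, active tests have no common vertices. Let $\mathcal G$ be the event that at most $k/4$ steps are inactive. We claim that

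$$
\Pr[\mathcal G]\ge1/2.\tag{5}
$$

By (B2), the tests meeting a given bank have density at most $1/(mH)$ in any class. So two steps of different walks share their left bank with probability at most $1/(mH)$. For two steps of one walk at distance $j$, summing Lemma 2(i) over banks gives the bound $1/(mH)+\mu^j$.

Only $m\ell$ steps have their left end in a given strip. A given step therefore has a conflict on the left with probability at most $\ell/H+2\mu/(1-\mu)$, and likewise on the right. The overall fraction of dummies is at most $0.02$. The expected inactive fraction is thus below $1/8$, and Markov's inequality gives (5).

A sample is generated as follows.

1. Draw the walks, conditioned on $\mathcal G$.
2. For each step $i$, draw a uniform bit $b_i$ and uniform masks $a_{i\sigma},a'_{i\sigma}\in\{0,1\}^t$ for all $\sigma\in[q]$, all independent.
3. For each active step, compute the bits $z_{i\sigma}$ by Eq. (1), using the test at that step.
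4. For each class, form a *packet*. It contains the start and the edge choices of the walk, a flag for each step saying whether it is active, and the masks and bits $z_{i\sigma}$ of the active steps. The fields of inactive steps are zero.
5. Let $x$ be the concatenation of the packets, and let $y=(-1)^{\sum_{i\text{ active}}b_i}$.

The start of a walk takes at most $3\ell$ bits, and each step takes $O(qt)$ bits. Choose $C_1\ge t$ so that packets can be padded to exactly $C_1\ell$ bits. Then $x$ has $R$ bits. We write it on the $R$ qubits to the right of the measured qubit, which lie in $\Lambda$, and set all other qubits to zero.

The dataset contains one sample for each outcome of steps 1 and 2. These outcomes are equally likely, and there are at most $2^R$ of them, so they can be listed in time $2^{O(D)}$.

The labels are balanced. Given the keys, $x$ determines $y$. Hence $\mathrm{Tr}A=0$ and $\mathcal I=\|A\|_1=1$.

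### B.3 Unsatisfiable formulas

Fix any function $h:\{0,1\}^R\to[-1,1]$, independent of the keys. Let $F_h(K)$ be the average of $y\,h(x)$ over the dataset with keys $K$. We first prove that

$$
\Pr_K\left[F_h(K)>3\cdot2^{-k/4}\right]<2^{-\Gamma},\qquad\Gamma=\tfrac12\,gt\lambda P.\tag{6}
$$

Suppose not, and let $\nu_0$ be the uniform distribution on the event in (6).

**Fixing a few keys.** We use the density-restoring argument of Ref. [15]. Choose an inclusion-maximal set $J$ of key indices on which some value has $\nu_0$-probability at least $2^{-t|J|/2}$. The empty set qualifies, so $J$ exists. Every value on $J$ has probability at most $2^{\Gamma-t|J|}$. Hence

$$
|J|\le2\Gamma/t=g\lambda P .
$$

Condition $\nu_0$ on this value, and call the result $\nu$. We call the keys in $J$ *fixed* and the others *free*. By maximality,

$$
\text{any }j\text{ free keys take any given values with }\nu\text{-probability at most }2^{-tj/2}.\tag{7}
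$$

**Few tests are exposed.** Call a test $e=(u,v)$ of $\tilde\Psi$ *exposed* if, for some $\sigma$, both $K_{u,\sigma}$ and $K_{v,\varphi_e(\sigma)}$ are fixed.

At most $\lambda P/40$ vertices have more than $40g$ fixed keys. Since degrees are at most $2\Delta$, these vertices meet at most $1/20$ of the $\lambda\Delta P$ tests.

Give each remaining vertex the value of a uniformly chosen fixed key, if it has one. This satisfies each remaining exposed test with probability at least $(40g)^{-2}$. The value of $\tilde\Psi$ is at most $2\delta$, so these tests form a fraction at most $2\delta(40g)^2=1/20$. In total, at most $1/10$ of the tests are exposed.

Let $p_\gamma$ be the density of exposed tests in class $\gamma$. The average of $p_\gamma$ is at most $1/10$. Let $X$ count the exposed steps of the unconditioned walks. Expand $2^X=\prod_i(1+\mathbf 1[i\text{ exposed}])$ and apply Lemma 2(ii) to get

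$$
\mathbb E\,2^X\le\prod_\gamma(1+p_\gamma+\mu)^\ell\le e^{0.101k}.
$$

Thus $\Pr[X\ge k/2]\le2^{-k/4}$. Now condition on $\mathcal G$ and use (5). Except with probability $2\cdot2^{-k/4}$, at least $k/4$ steps are both active and unexposed.

**Unexposed tests hide the label.** Fix walks with this property. Write $z_{i\sigma}=b_i\oplus r_{i\sigma}(K,a)$, where $a$ denotes all the masks and $r_{i\sigma}$ is the sum of the two inner products in (1). For each $a$, expand

$$
h=\sum_\alpha\hat h_a(\alpha)(-1)^{\alpha\cdot z},\qquad|\hat h_a(\alpha)|\le1 .
$$

Here $\alpha$ specifies a subset $\alpha_i\subseteq[q]$ for each active step. Multiply by $y$ and average over the bits $b_i$. Only the terms with every $|\alpha_i|$ odd survive, so

$$
\left|\mathbb E_{K\sim\nu}\mathbb E_{a,b}[y\,h]\right|\le\sum_{\alpha:\ \text{all }|\alpha_i|\text{ odd}}\mathbb E_a\left|\mathbb E_{K\sim\nu}(-1)^{\alpha\cdot r(K,a)}\right|.\tag{8}
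$$

Let $K,K'$ be independent draws from $\nu$. Every inner product has its own uniform mask, and therefore

$$
\mathbb E_a\left(\mathbb E_{K\sim\nu}(-1)^{\alpha\cdot r(K,a)}\right)^2=\Pr\left[K,K'\text{ agree on every key used by }\alpha\right].
$$

Every $\alpha_i$ is nonempty, so $\alpha$ uses a free key at each active unexposed step. These keys are distinct, because active tests have no common vertices. By (7), the probability above is at most $2^{-tk/8}$.

By Cauchy–Schwarz, (8) is at most $2^{qk}2^{-tk/16}=2^{-k}$. Averaging over the walks gives

$$
\mathbb E_{K\sim\nu}F_h(K)\le2\cdot2^{-k/4}+2^{-k}\le3\cdot2^{-k/4}.
$$

But $F_h>3\cdot2^{-k/4}$ on the whole support of $\nu$. This contradiction proves (6).

**All circuits at once.** Let $G=\lfloor\kappa D^2\rfloor$. A circuit with $G$ gates and one measured qubit involves at most $2G+1$ qubits besides the $R$ data qubits. Up to relabelling those qubits, it has at most $(R+2G+1)^{2G+1}$ possible layouts.

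For each layout take the grid of Lemma 1 with $\epsilon=1/2$. For large $N$ we have $\log G\le5\ell$, so the total number of grid circuits is at most

$$
G^{20G}\le2^{100\kappa C_0^2R^2\ell}.
$$

By (4), $\Gamma\ge gR^2\ell/8\ge125\kappa C_0^2R^2\ell$. Apply (6) to the output expectation $h(x)$ of each grid circuit, and also to $-h$. With probability $1-o(1)$, all grid circuits have $|F|\le3\cdot2^{-k/4}$.

By Lemma 1, all circuits then have $|F|\le6\cdot2^{-k/4}\le2^{-k/5}$. This proves (b), with $c=1/(5C_0C_1)$.

### B.4 Satisfiable formulas

In this subsection and in Lemmas 3 and 4, all constants in $O(\cdot)$ are absolute. Only the threshold on $N$ depends on $\kappa$. This matters because $g$ was chosen in terms of $C_0$.

A *line circuit* has nearest-neighbor gates on an interval of qubits, with ancillas starting in $|0\rangle$. Its width is the length of the interval. A line circuit of depth $d$ fits into $2d+1$ brickwork layers.

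**Lemma 3 (Routing).** *(i) Any permutation of $w$ adjacent qubits has a line circuit of depth $O(w)$. So does any layer of disjoint gates on at most three of these qubits each.*

*(ii) Let $w$ bits be divided into pieces $x_i$ of at most $s\le w$ bits, and let $a,z$ be further registers of at most $s$ bits. Suppose each map $z\mapsto z\oplus f_i(a,x_i)$ has a reversible circuit with at most $T$ gates and $s$ ancillas, which it restores. Then*

$$
z\mapsto z\oplus\bigoplus_if_i(a,x_i)
$$

*has a line circuit of width $O(w)$ and depth $O(w+Ts^2)$ that restores its ancillas. The same bounds hold for applying maps $x_i\mapsto x_i\oplus f_i(a)$ to all pieces.*

**Lemma 4 (Lookup).** *For large $B$ and any table $\tau:[B]\to\{0,1\}$, there is a line circuit of width and depth $O(\sqrt{B/\log B})$ that maps each basis state $|a,z,0\rangle$ to within Euclidean distance $B^{-10}$ of $|a,z\oplus\tau(a),0\rangle$.*

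Let $\sigma^\star$ satisfy $\Psi$, and use it in every copy. The circuit will store only the keys $K_{v,\sigma^\star(v)}$. Each bank has $t$ tables, one for each bit position of a key, indexed by the vertices of $\tilde\Psi$ in that bank. By (B1) and (4), the tables can be padded to size

$$
B=\lceil2W^2\ell/(tH)\rceil\ge m^2 .
$$

Since $\log B\ge\ell$, a lookup has width and depth $O(W/\sqrt{tH})$. For now we treat lookups as exact.

Allocate an interval of $O(W)$ qubits to each strip. Duplicate each packet $(i,j)$. Send one copy to strip $i$, to serve left endpoints, and one to strip $j$, to serve right endpoints. This takes depth $O(R)$ by Lemma 3(i). Each strip now holds $2W$ packet bits, and has one accumulator bit set to zero.

The strips run in parallel through the $m$ stages. At each stage a strip serves its $2H$ banks for that stage, in four steps.

**Step 1: collect the requests.** Consider an active step $i$ with test $(u,v)$, and put $\sigma=\sigma^\star(u)$. It makes two requests:

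- to the bank of $u$, the triple (index of $u$, $a_{i\sigma}$, $z_{i\sigma}$);
- to the bank of $v$, the triple (index of $v$, $a'_{i\sigma}$, $0$).

The strip has a register with one field for each of the $2H$ current banks. Each packet XORs its requests to these banks into the corresponding fields. A field receives at most one request, by the definition of active steps. An unused field stays zero.

By (B2), for each packet held by the strip, at most $1.01E/m^3$ indices in $[M]$ have the served endpoint in the current stage. We hardwire these indices, together with their banks, the positions of the endpoints within the banks, and the values $\sigma^\star(u)$. For each such index in turn, the circuit recomputes the walk, checks whether an active step has that index, and if so writes the request. The copy number in $[\lambda]$ is read from the walk.

One check has size polynomial in $\ell,q,t,C_1$. For large $N$ all of these are at most $\ell$. Hence there is an absolute integer $c_1$ such that Lemma 3(ii) applies with $s=\ell^{c_1}$ and $T=2\ell^{c_1}E/m^3$. Set $C_2=3c_1$. By (3), this step has depth

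$$
O(W+\ell^{C_2}E/m^3)=O(W).
$$

**Step 2: read the keys.** Copy each requested index $t$ times, to obtain the inputs of $2tH$ lookups. Divide the workspace into $\lceil\sqrt{2tH}\rceil$ columns of width $O(W/\sqrt{tH})$. One permutation distributes the lookup registers, of total size $\mathrm{polylog}\,m$, evenly among the columns.

Each column performs its at most $\lceil\sqrt{2tH}\rceil$ lookups in sequence. Moving the next register into place and performing the lookup takes depth $O(W/\sqrt{tH})$. A final permutation gathers the answers. The width and depth of this step are both $O(W)$.

**Step 3: decrypt.** For each field, add to the accumulator the last bit of the request and the inner product of its mask with the key just read. An unused field contributes zero. This involves $\mathrm{polylog}\,m$ gates on $\mathrm{polylog}\,m$ adjacent qubits.

**Step 4: clean up.** Undo Steps 2 and 1. The answers are erased by repeating the lookups.

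After the last stage, add all the accumulators into the measured qubit, in depth $O(R)$. Since $\sigma^\star(v)=\varphi_e(\sigma)$, the active step $i$ has contributed

$$
z_{i\sigma}\oplus\langle a_{i\sigma},K_{u,\sigma}\rangle\oplus\langle a'_{i\sigma},K_{v,\varphi_e(\sigma)}\rangle=b_i .
$$

So the measured value of $Z$ equals $y$.

The total width and depth are $O(mW)=O(R)$. We choose the absolute constant $C_0$ so that the circuit occupies at most $D=C_0R$ qubits, starting from the measured one, and fits into $D$ brickwork layers.

It remains to account for the lookup errors. With exact lookups, the state before each lookup is a basis state with clean lookup ancillas. There are $4tHm^2$ lookups. By the triangle inequality, replacing them with the circuits of Lemma 4 changes the final state by at most $4tHm^2B^{-10}\le1/(2D)$. Hence $y_sL_s\ge1-1/D$ for every sample and every choice of keys. This proves (a). ∎

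## C Proof of Corollaries 1 and 2

Apply Theorem 1 with $\kappa^2$ in place of $\kappa$, and call its constants $c',C'$. For Corollary 2, take $\kappa=1$. Put

$$
n=2^D,\qquad c=c'/2,\qquad C=2C'+1 .
$$

Since $\sqrt N\le D\le\sqrt N\log^{C'}N$, the time (2) equals $2^{D^2/\log^CD}=2^{o(N)}$. The reduction also takes time $2^{o(N)}$. It therefore suffices to show that each supposed algorithm decides satisfiability.

**Corollary 1.** Run the training algorithm on the dataset, stopping it at its time bound. If it outputs a HEA of depth at most $\kappa D$, compute the bias within $n^{-c}/4$. This takes time $\mathrm{poly}(n)$ by simulating the light cone. Accept exactly when this estimate exceeds $n^{-c}/2$.

For a satisfiable formula, the promise holds by Theorem 1(a), so we accept with probability at least $2/3-o(1)$. For an unsatisfiable formula, the light cone of the output has at most $\kappa^2D^2$ gates. Its bias is at most $n^{-2c}$ by Theorem 1(b), so we accept with probability $o(1)$. ∎

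**Corollary 2.** The matrix $A$ of the dataset is diagonal and traceless, with $\|A\|_1=1$. Hence $p(x)=4^{-D}(1+\langle x|A|x\rangle)$ is a probability distribution on $\{0,1\}^\Lambda$. Take $2D$ qubits $\Lambda'$ outside $\Lambda$ and define

$$
|\psi\rangle=\sum_x\sqrt{p(x)}\,|x\rangle_\Lambda|x\rangle_{\Lambda'}|0\cdots0\rangle .
$$

This state has at most $n^2$ nonzero amplitudes, and its marginal on $\Lambda$ is $4^{-D}(\mathbb 1+A)$. Thus $\mathcal I_\Lambda(\psi)=n^{-2}$ and $f=\mathcal I_\Lambda(\psi)\,F$. Parts (a) and (b) of Theorem 1 give the two cases of the corollary. ∎

Both arguments apply unchanged to quantum algorithms.

## D Useful lemmas

### D.1 Proof of Lemma 1

Up to a phase, every two-qubit gate is a product of 15 rotations $e^{-i\theta Q}$ about a fixed sequence of Pauli operators $Q$. This follows from the Cartan decomposition [21] and Euler angles.

As a function of one angle, $F$ has the form $\alpha+\beta\cos2\theta+\gamma\sin2\theta$. Hence

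$$
|\partial_\theta F|=|F(\theta+\pi/4)-F(\theta-\pi/4)|\le2\sup|F| .
$$

Use a grid of spacing at most $\epsilon/(15G)$ in each angle, modulo $\pi$. Rounding a maximizer of $|F|$ moves each of the $15G$ angles by at most $\epsilon/(30G)$. This changes $F$ by at most $\epsilon\sup|F|$. ∎

### D.2 Proof of Lemma 2

The Margulis–Gabber–Galil graph on $\mathbb Z_{\sqrt Q}^2$ is 8-regular, and its neighbors are given by affine maps. Its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [19, Theorem 8.2]. A fixed power of this graph therefore has a transition matrix $T$ with $\|T-\Pi\|\le\mu$, where $\Pi$ projects on constant vectors.

Let $P_X$ project on the coordinates in $X$. Since $\|P_X\Pi P_X\|=p$, we have $\|P_XT^jP_X\|\le p+\mu^j$. Let $u$ be the constant unit vector. The probability that steps separated by gaps $j_1,j_2,\ldots$ all lie in $X$ is

$$
\langle u,P_XT^{j_1}P_XT^{j_2}\cdots P_Xu\rangle\le p\prod_i(p+\mu^{j_i}).
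$$

This gives both claims. ∎

### D.3 Proof of Lemma 3

Odd–even transposition sorting realizes any permutation in at most $w$ layers of swaps. To apply a layer of gates, make the qubits of each gate adjacent, apply the gates, and permute back. This proves (i).

For (ii), group the pieces into $O(w/s)$ segments of at most $2s$ bits. By one permutation, place $3s$ ancillas next to each segment. Copy $a$ from each segment to the next. This costs depth $O(s)$ per segment by (i), and $O(w)$ in total.

The segments now compute their partial sums in parallel. Each has at most $2s$ pieces and pays depth $O(s)$ per gate, giving depth $O(Ts^2)$. Add the partial sums from segment to segment in depth $O(w)$, and add the total into $z$. Then reverse the preceding computation.

For the maps $x_i\mapsto x_i\oplus f_i(a)$, apply them within the segments and then erase the copies of $a$. ∎

### D.4 Proof of Lemma 4

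The triangular Fourier structure below is adapted from coin-weighing constructions [17, 18]. Setting several phases through the digits of one real number also appears in Ref. [9].

Justesen codes [20] have constant rate and are decodable in polynomial time from a constant fraction $\eta>0$ of errors. They exist with a length within a constant factor of any large target. Fix an integer $r\ge1+1/\eta$, and let $w=2^d$.

**Storing $\Omega(w\log w)$ bits in $w$ angles.** For $u\in\{0,1\}^d$ and $S\subseteq[d]$, write $\chi_S(u)=(-1)^{\sum_{j\in S}u_j}$. For $i\ge0$ with $ri<|S|$, let $S_i$ consist of the $ri$ smallest elements of $S$, and put

$$
\xi_{S,i}(u)=\frac{1+\chi_{S\setminus S_i}(u)}2\prod_{j\in S_i}\frac{1+\chi_{\{j\}}(u)}2\in\{0,1\}.
$$

We claim that for any bits $\beta_{S,i}$ there is $\phi\in\mathbb R^w$ such that

$$
\sum_u\phi(u)\,\xi_{S,i}(u)\in\beta_{S,i}+[-2^{-r},2^{-r}]+2\mathbb Z\quad\text{for all }(S,i).\tag{9}
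$$

The Fourier expansion of $\xi_{S,i}$ involves only subsets of $S$, and its coefficient at $S$ is $2^{-ri-1}$. Write $\phi=2^{1-d}\sum_Sc_S\chi_S$. The left side of (9) is then $2^{-ri}c_S$, plus terms involving only $c_{S'}$ with $S'\subsetneq S$.

Choose the numbers $c_S$ in order of increasing $|S|$. For a given $S$, first satisfy (9) for $i=0$. Then, for $i=1,2,\ldots$, add to $c_S$ a suitable integer multiple of $2^{r(i-1)+1}$. This changes $2^{-ri'}c_S$ by an even integer for every $i'<i$. It moves $2^{-ri}c_S$ in steps of $2^{1-r}$, so the $i$-th condition can be met. This proves the claim.

To simplify addressing, we use only some of the pairs $(S,i)$. For each $S'\subseteq[d-1]$, take $S=S'$ if $|S'|\ge d/2$, and $S=[d]\setminus S'$ otherwise. Allow $0\le i<\lfloor d/(2r)\rfloor$. This gives $2^{d-1}\lfloor d/(2r)\rfloor$ distinct pairs.

**Storing the table.** Take $w$ probe qubits, each with its own vector $\phi$. Group them into $\lfloor w/b\rfloor$ blocks whose length $b=\Theta(d^2)$ is a code length. For each pair $(S,i)$ and each block, choose the bits $\beta_{S,i}$ of its probes to form a codeword that encodes $\Omega(b)$ table entries.

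The total capacity is $\Omega(w^2\log w)$, so some $w=\Theta(\sqrt{B/\log B})$ suffices. By integer division, an address $a$ determines a pair $(S,i)$, a block, and a position in the encoded message.

**Reading an entry.** The circuit has four steps.

1. Write $\xi_{S,i}$ into $w$ ancillas. Each bit is computable from $a$ with $\mathrm{poly}(d)$ gates, so this takes depth $O(w)$ by Lemma 3(ii).
2. Prepare the probes in $|+\rangle$ and swap them past these ancillas in $2w-1$ layers. Each probe meets each ancilla once. When a probe with vector $\phi$ meets ancilla $u$, also apply the controlled phase $e^{\mathrm i\pi\phi(u)}$. Then apply a Hadamard gate to every probe.
3. Reversibly decode the addressed block and XOR the addressed message bit into $z$. This takes depth $O(w)$ by Lemma 3(ii), with the blocks as pieces and all other blocks contributing zero.
4. Undo steps 2 and 1.

After step 2 the probes are in a product state. By (9), each differs from its intended bit with probability at most $\sin^2(\pi2^{-r-1})\le4^{1-r}$. The addressed block therefore has at least $\eta b$ errors with probability at most

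$$
2^b\,4^{(1-r)\eta b}\le2^{-b}.
$$

Hence, up to Euclidean error $2\cdot2^{-b/2}$, step 3 adds $\tau(a)$ to $z$ and leaves everything else unchanged. Step 4 then restores the ancillas with the same error. Since $b=\Theta(\log^2B)$, this error is at most $B^{-10}$ for large $B$. ∎
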